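# Sharp inertial conditions for variational inequalities over the solution set of a split monotone variational inclusion problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Lipschitz continuous, strongly monotone variational inequality over the nonempty solution set of a multiple-set split monotone variational inclusion problem in real Hilbert spaces. Eslamian proved that a self-adaptive inertial algorithm with vanishing, nonsummable descent steps $\beta_n$ converges strongly if its inertial term is cut off at a length $\varepsilon_n=o(\beta_n)$. We show that the same algorithm tolerates much more inertia. If the inertial coefficients lie in an explicit interval $[0,\alpha_*]$, they may vary arbitrarily and no cut-off is needed. If they lie in $[0,\alpha]$ with $\alpha<1$, then $\varepsilon_n=o(\sqrt{\beta_n})$ is enough. This remains true for $\alpha=1$ when $\beta_n^{-1/2}$ has bounded increments. Examples in dimensions three and one show that the thresholds $\alpha_*$ and $1$ and the square root are optimal. When $\beta_n$ and $\varepsilon_n$ are power sequences, we obtain a necessary and sufficient condition for convergence on all problems of the class. Applications to bilevel and split feasibility problems are included.

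*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C25.

*Keywords.* Split monotone variational inclusion, hierarchical variational inequality, inertial algorithm, strong convergence.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. Many optimality and equilibrium conditions can be written as the monotone inclusion
$$0\in(A+B)x,\tag{1}$$
in which $B$ is maximal monotone and $A$ is monotone and Lipschitz continuous. A related model is the variational inequality for an operator $F$ on a closed convex set $C$:
$$\text{find }x^*\in C\text{ with }\langle Fx^*,y-x^*\rangle\ge0\quad\text{for all }y\in C.\tag{2}$$
We write $VI(C,F)$ for its solution set. Tseng [20] solved (1) by a weakly convergent forward-backward-forward method. Gibali and Thong [10] gave strongly convergent versions with adaptive step sizes.

Split problems impose conditions both on a point and on its images under linear operators. Examples are the multiple-set split feasibility problem of Censor et al. [7] and the split monotone variational inclusion of Moudafi [17]. The step size of López et al. [13] avoids the use of operator norms in such problems. A particular solution can be selected by the hybrid steepest-descent method of Yamada [21]. See [6, 9] for versions built on strongly quasi-nonexpansive operators.

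Eslamian [8] combined these tools to solve the following problem. Let $\mathcal K$ be a second real Hilbert space. For $i=1,\dots,m$, let $T_i:\mathcal H\to\mathcal K$ be a nonzero bounded linear operator, let $B_i:\mathcal H\to2^{\mathcal H}$ and $G_i:\mathcal K\to2^{\mathcal K}$ be maximal monotone, and let $A_i:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous. For a Lipschitz continuous, strongly monotone $F:\mathcal H\to\mathcal H$,
$$\text{find }x^*\in VI(\Omega,F),\qquad\Omega=\bigcap_{i=1}^m\Big((A_i+B_i)^{-1}(0)\cap T_i^{-1}\big(G_i^{-1}(0)\big)\Big)\ne\emptyset.\tag{3}$$

The algorithm in [8] contains an inertial step $w_n=x_n+\alpha_n(x_n-x_{n-1})$, a device that goes back to Polyak [18]. Strong convergence is proved under the rule
$$0\le\alpha_n\le\alpha,\qquad\alpha_n\|x_n-x_{n-1}\|\le\varepsilon_n,\qquad\varepsilon_n=o(\beta_n),\tag{4}$$
where $\beta_n\to0$ is the step size for $F$. This rule is common among strongly convergent inertial methods; see, for example, [2]. It makes the inertial term so short that it can be treated as an error.

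More is known about weak convergence. Alvarez and Attouch [1] observed that inertia has only a second-order cost. Their proximal method converges if $\alpha<1$ and $\sum\alpha_n\|x_n-x_{n-1}\|^2<\infty$, or if $\{\alpha_n\}$ is nondecreasing and $\alpha<1/3$. Extensions are given in [3, 5, 16], where constant coefficients lead to inequalities of the form $\kappa\alpha(1+\alpha)<(1-\alpha)^2$. For strong convergence, the closest works known to us are those of Maingé [14, 15], Shehu et al. [19] and Izuchukwu et al. [11]. They treat other schemes, under conditions modelled on [1] or with a small constant coefficient.

In this paper we keep the problem and the algorithm of [8] and determine how far (4) can be relaxed. There are three regimes, separated by $1$ and by an explicit number $\alpha_*$ that depends only on parameters chosen by the user.

- For $\alpha\le\alpha_*$, no condition on $\varepsilon_n$ is needed. The endpoint is included, and $\{\alpha_n\}$ need not be monotone or slowly varying.
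- For $\alpha_*<\alpha<1$, it suffices that $\varepsilon_n^2=o(\beta_n)$, even in an averaged sense. The pointwise condition also suffices for $\alpha=1$ if $\beta_n^{-1/2}$ has bounded increments.
- For $\alpha>1$, convergence can fail as soon as $\liminf\varepsilon_n/\beta_n>0$, provided $\varepsilon_{n+1}/\varepsilon_n\to1$.

Theorem 3.1 gives the convergence statements and contains [8, Theorem 3.1]. Theorem 3.3 and Corollary 3.4 show that the thresholds are exact. To our knowledge, this classification is new.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and put $a^+=\max\{a,0\}$. An operator $F$ is $\delta$-strongly monotone, with $\delta>0$, if $\langle Fx-Fy,x-y\rangle\ge\delta\|x-y\|^2$ for all $x,y$. A mapping $S$ is firmly nonexpansive if $\langle Sx-Sy,x-y\rangle\ge\|Sx-Sy\|^2$ for all $x,y$. The resolvent of a maximal monotone operator $B$ is $J_s^B=(I+sB)^{-1}$, where $s>0$. For $x,y\in\mathcal H$ and $a\in\mathbb R$,
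$$\|(1+a)x-ay\|^2=(1+a)\|x\|^2-a\|y\|^2+a(1+a)\|x-y\|^2.\tag{5}$$

**Lemma 2.1.** [4] *Let $B$ be maximal monotone on $\mathcal H$.*

1. *$J_s^B$ and $I-J_s^B$ are firmly nonexpansive, and $\operatorname{Fix}J_s^B=B^{-1}(0)$ is closed and convex.*
2. *If $u_n\in Bx_n$, $x_n\rightharpoonup x$ and $u_n\to u$, then $u\in Bx$.*
3. *If $A:\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous, then $A+B$ is maximal monotone.*

*Moreover, $VI(C,F)$ is a singleton if $C$ is nonempty, closed and convex and $F$ is Lipschitz continuous and strongly monotone.*

In the rest of this section, $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$. We measure errors on the time scale set by $\{\beta_n\}$, as is done in stochastic approximation [12].

**Definition 2.2.** A nonnegative sequence $\{e_n\}$ is *negligible* if
$$\lim_{p\to\infty}\ \sup\Big\{\sum_{n=p}^qe_n:\ q\ge p,\ \sum_{n=p}^q\beta_n\le1\Big\}=0.$$

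Summable sequences and sequences of order $o(\beta_n)$ are negligible. Negligible sequences tend to zero, and their sums, positive multiples and shifts are negligible.

**Lemma 2.3.** *Let $\sigma>0$ and $\eta\ge0$, and let $\{e_n\}$ be negligible. If $s_n\ge0$ and*
$$(1+\sigma\beta_n)s_{n+1}\le(1+e_n)s_n+\eta\beta_n+e_n$$
*for all large $n$, then $\limsup s_n\le\eta/\sigma$.*

*Proof.* Put $s_n'=(s_n-\eta/\sigma)^+$ and $K=1+\eta/\sigma$. Then $(1+\sigma\beta_n)s'_{n+1}\le(1+e_n)s'_n+Ke_n$.

Divide the large integers into consecutive blocks on each of which the sum of the $\beta_n$ lies in $[1/2,1]$. Let $\omega_j$ be the sum of the $e_n$ on block $j$, so that $\omega_j\to0$. Let $S_j$ be the first value of $s'_n$ on that block. Then $s_n'\le\exp(\omega_j)(S_j+K\omega_j)$ throughout the block, and
$$S_{j+1}\le\exp(\omega_j)\Big(\frac{S_j}{1+\sigma/2}+K\omega_j\Big).$$
Hence $S_j\to0$ and $s_n'\to0$. $\square$

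The weights in the next lemma are those of Attouch and Cabot [3].

**Lemma 2.4.** *Let $0\le\alpha_n\le\alpha<1$, and put*
$$k_n=\alpha_n+\alpha_n\alpha_{n+1}+\alpha_n\alpha_{n+1}\alpha_{n+2}+\cdots,\qquad t_n=1+k_n.$$
*Then $k_n=\alpha_nt_{n+1}$ and $\alpha_n\le k_n\le\alpha/(1-\alpha)$. For any sequence $\{g_n\}$ of vectors or numbers, $\hat g_n=g_n+k_n(g_n-g_{n-1})$ satisfies*
$$\hat g_{n+1}-\hat g_n=t_{n+1}\big(g_{n+1}-g_n-\alpha_n(g_n-g_{n-1})\big).\tag{6}$$

*Proof.* The first assertions follow from the series. The left side of (6) equals $t_{n+1}(g_{n+1}-g_n)-k_n(g_n-g_{n-1})$. $\square$

## 3. The algorithm and its convergence

We first prove convergence of the algorithm of [8] under the new conditions, and then show that they are sharp.

**Theorem 3.1.** *Consider problem (3), where $A_i$ is $L_i$-Lipschitz continuous and $F$ is $l$-Lipschitz continuous and $\delta$-strongly monotone. Let $\alpha>0$, $\varepsilon_n>0$, $s_{n,i}>0$, $\gamma_i\in(0,1)$, $\lambda_{1,i}>0$ and $x_0,x_1\in\mathcal H$. For $n\ge1$ and $i=1,\dots,m$, define*
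$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
z_{n,i}=w_n-\tau_{n,i}T_i^*R_{n,i},\quad\text{where }R_{n,i}=(I-J^{G_i}_{s_{n,i}})T_iw_n,\\
u_{n,i}=J^{B_i}_{\lambda_{n,i}}(z_{n,i}-\lambda_{n,i}A_iz_{n,i}),\\
v_{n,i}=u_{n,i}+\lambda_{n,i}(A_iz_{n,i}-A_iu_{n,i}),\\
y_n=\sum_{i=1}^ma_iv_{n,i},\\
x_{n+1}=y_n-\beta_nFy_n.
\end{cases}\tag{7}$$
*Here $\alpha_n$ is any number satisfying*
$$0\le\alpha_n\le\bar\alpha_n:=\min\Big\{\frac{\varepsilon_n}{\|x_n-x_{n-1}\|},\alpha\Big\},\tag{8}$$
*and*
$$\tau_{n,i}=\frac{\rho_{n,i}\|R_{n,i}\|^2}{\|T_i^*R_{n,i}\|^2},\qquad
\lambda_{n+1,i}=\min\Big\{\frac{\gamma_i\|z_{n,i}-u_{n,i}\|}{\|A_iz_{n,i}-A_iu_{n,i}\|},\lambda_{n,i}\Big\}.\tag{9}$$
*When a denominator vanishes, take $\bar\alpha_n=\alpha$, $\tau_{n,i}=0$ or $\lambda_{n+1,i}=\lambda_{n,i}$, respectively. Put $\rho=\sup_{n,i}\rho_{n,i}$, $\gamma=\max_i\gamma_i$ and*
$$\kappa=\frac{\rho}{2-\rho}+\frac{1+\gamma^2}{1-\gamma^2},\qquad\alpha_*=\frac{2}{\kappa+2+\sqrt{\kappa^2+8\kappa}}.\tag{10}$$
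*Assume the following conditions:*

- *(i) $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$;*
- *(ii) $a_i>0$ and $\sum_ia_i=1$;*
- *(iii) $\liminf_ns_{n,i}>0$ for each $i$;*
- *(iv) $0<\rho_{n,i}<2$ and $\inf_n\rho_{n,i}(2-\rho_{n,i})>0$ for each $i$;*
- *(v) at least one of the following holds:*
  - *(a) $\alpha\le\alpha_*$;*
  - *(b) $\alpha<1$ and $\{\varepsilon_n^2\}$ is negligible;*
  - *(c) $\alpha\le1$, $\varepsilon_n^2=o(\beta_n)$ and $\sup_n|\beta_{n+1}^{-1/2}-\beta_n^{-1/2}|<\infty$;*
  - *(d) $\{\varepsilon_n\}$ is negligible.*

*Then $\{x_n\}$ converges strongly to the unique point $x^*\in VI(\Omega,F)$.*

*Proof.* By Lemma 2.1, $\Omega$ is closed and convex and $x^*$ is well defined. Put $c=1/\kappa\in(0,1]$. The number $\alpha_*$ is the root in $(0,1)$ of
$$\alpha_*(1+\alpha_*)=c(1-\alpha_*)^2.\tag{11}$$
Write
$$\Gamma_n=\|x_n-x^*\|^2,\quad\theta_n=\Gamma_n-\Gamma_{n-1},\quad\Delta_n=x_n-x_{n-1},\quad d_n=\|\Delta_n\|,\quad r_n=\|x_{n+1}-w_n\|.$$
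From (5) and (8),
$$\|w_n-x^*\|^2=\Gamma_n+\alpha_n\theta_n+\alpha_n(1+\alpha_n)d_n^2,\qquad\alpha_nd_n\le\varepsilon_n,\qquad d_{n+1}\le r_n+\varepsilon_n.\tag{12}$$

**Step 1.** We establish two properties of the passage from $w_n$ to $y_n$.

- **(P1)** There is a summable sequence $e_n\ge0$ such that $\|y_n-x^*\|^2\le\|w_n-x^*\|^2-(c-e_n)\|y_n-w_n\|^2$ for all large $n$.
- **(P2)** If $y_n\rightharpoonup p$ and $y_n-w_n\to0$ along a subsequence, then $p\in\Omega$.

Firm nonexpansiveness gives $\langle T_i^*R_{n,i},w_n-x^*\rangle\ge\|R_{n,i}\|^2$. In particular, $T_i^*R_{n,i}=0$ only if $R_{n,i}=0$. Since $\|z_{n,i}-w_n\|^2=\rho_{n,i}\tau_{n,i}\|R_{n,i}\|^2$, we obtain
$$\|z_{n,i}-x^*\|^2\le\|w_n-x^*\|^2-\frac{2-\rho}{\rho}\|z_{n,i}-w_n\|^2,\qquad\rho_{n,i}\|R_{n,i}\|\le\|T_i\|\,\|z_{n,i}-w_n\|.\tag{13}$$

The sequence $\{\lambda_{n,i}\}$ is nonincreasing and bounded below by $\min\{\lambda_{1,i},\gamma_i/L_i\}$. Thus $\gamma_{n,i}=\gamma_i\lambda_{n,i}/\lambda_{n+1,i}$ satisfies $\sum_n|\gamma_{n,i}-\gamma_i|<\infty$. Take $n$ so large that every $\gamma_{n,i}<1$, and omit the indices of $z,u,v$.

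By (7) and (9), $\|v-u\|\le\gamma_{n,i}\|z-u\|$ and $z-v\in\lambda_{n,i}(A_i+B_i)u$. Therefore
$$\|z-x^*\|^2-\|v-x^*\|^2=\|z-u\|^2-\|v-u\|^2+2\langle z-v,u-x^*\rangle\ge(1-\gamma_{n,i}^2)\|z-u\|^2.$$
Monotonicity of $A_i$ gives $\langle z-u,v-u\rangle\ge0$, so $\|z-v\|^2\le(1+\gamma_{n,i}^2)\|z-u\|^2$. Put
$$Q_{n,i}=\frac{2-\rho}{\rho}\|z-w_n\|^2+(1-\gamma_{n,i}^2)\|z-u\|^2.$$
Convexity and the Cauchy–Schwarz inequality yield
$$\|y_n-x^*\|^2\le\|w_n-x^*\|^2-\sum_ia_iQ_{n,i},\qquad
\|v-w_n\|^2\le\Big(\frac{\rho}{2-\rho}+\frac{1+\gamma_{n,i}^2}{1-\gamma_{n,i}^2}\Big)Q_{n,i}.$$
The reciprocal of the last bracket is at least $c-e_n$, where $e_n$ is a constant multiple of $\sum_i|\gamma_{n,i}-\gamma_i|$. Since $\|y_n-w_n\|^2\le\sum_ia_i\|v_{n,i}-w_n\|^2$, property (P1) follows.

Along a subsequence as in (P2), every $Q_{n,i}$ tends to zero. Hence $u_{n,i}\rightharpoonup p$ and $(z_{n,i}-v_{n,i})/\lambda_{n,i}\to0$, so $0\in(A_i+B_i)p$ by Lemma 2.1. Also $R_{n,i}\to0$ by (13) and (iv). Since $R_{n,i}/s_{n,i}\in G_i(T_iw_n-R_{n,i})$, condition (iii) and Lemma 2.1 give $0\in G_i(T_ip)$. This proves (P2).

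**Step 2.** Put $\sigma=\delta/2$ and fix $\eta\in(0,1)$. We show that there is $M=M(\eta)>0$ such that, for all large $n$,
$$(1+\sigma\beta_n)\Gamma_{n+1}\le\|w_n-x^*\|^2-(c-e_n-M\beta_n)r_n^2+\eta\beta_n.\tag{14}$$
Boundedness of the iterates is not needed for this.

Let $Y_n=\|y_n-x^*\|^2$ and $f_n=\|Fy_n\|$. Then $f_n^2\le C_0(1+Y_n)$ for a constant $C_0>0$. There is $M_0>0$ such that
$$2\langle Fx^*,x^*-y_n\rangle\le\tfrac\delta2Y_n+\tfrac\eta2+M_0\|y_n-w_n\|^2\tag{15}$$
for all large $n$. Otherwise there are indices $n_j\to\infty$ at which (15) fails with $M_0=j$. This forces $\{y_{n_j}\}$ to be bounded and $y_{n_j}-w_{n_j}\to0$. By (P2), a weak cluster point $p$ of $\{y_{n_j}\}$ lies in $\Omega$. It also satisfies $2\langle Fx^*,x^*-p\rangle\ge\eta/2$, contrary to the definition of $x^*$.

The last line of (7) and strong monotonicity give
$$\Gamma_{n+1}\le Y_n+\beta_n\big(-2\delta Y_n+2\langle Fx^*,x^*-y_n\rangle+\beta_nf_n^2\big),\qquad\sigma\Gamma_{n+1}\le\delta Y_n+\delta\beta_n^2f_n^2,$$
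$$r_n^2-2\beta_nr_nf_n\le\|y_n-w_n\|^2\le2r_n^2+2\beta_n^2f_n^2.$$
Combining these with (P1) and (15), we get
$$(1+\sigma\beta_n)\Gamma_{n+1}\le\|w_n-x^*\|^2-(c-e_n)r_n^2+\beta_n\Big(-\tfrac\delta2Y_n+\tfrac\eta2+2M_0r_n^2+2r_nf_n+o(1)f_n^2\Big).$$
Let $\vartheta=\min\{\delta,\eta\}/(4C_0)$. Then $2r_nf_n\le r_n^2/\vartheta+\vartheta f_n^2$ and $2\vartheta f_n^2\le\eta/2+\delta Y_n/2$. Thus (14) holds with $M=2M_0+1/\vartheta$.

From now on, $C$ denotes positive constants that do not depend on $n$, on $\eta$, or on the integer $N$ used below. It suffices to prove $\limsup\Gamma_n\le C\eta$ in each case of (v).

In cases (a) and (b), take $k_n,t_n$ from Lemma 2.4 and put $\Phi_n=\Gamma_n+k_n\theta_n$ and $p_n=x_n+k_n\Delta_n$. By (5),
$$\|p_n-x^*\|^2=\Phi_n+k_nt_nd_n^2.\tag{16}$$
By (6), (12) and (14),
$$\Phi_{n+1}-\Phi_n\le t_{n+1}\Big(\alpha_n(1+\alpha_n)d_n^2-(c-e_n-M\beta_n)r_n^2-\sigma\beta_n\Gamma_{n+1}+\eta\beta_n\Big).\tag{17}$$

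**Step 3: case (a).** Let $k=\alpha_*/(1-\alpha_*)$, so that $k_n\le k$. Equation (11) is equivalent to $c=k\,(1+c+(1-c)\alpha_*)$. In particular, $k<c$ and $k\le1/2$. Define
$$\mu_n=k_n\big(1+c+(1-c)\alpha_n\big),\qquad E_n=\Phi_n+\mu_nd_n^2,$$
$$D_n=ck_n\|\Delta_{n+1}-\Delta_n\|^2+(k-k_{n+1})d_{n+1}^2\ge0.$$
Since $r_n=\|\Delta_{n+1}-\alpha_n\Delta_n\|$, expansion gives
$$t_{n+1}r_n^2=(t_{n+1}-k_n)d_{n+1}^2-k_n(1-\alpha_n)d_n^2+k_n\|\Delta_{n+1}-\Delta_n\|^2.$$
Moreover,
$$c(t_{n+1}-k_n)-\mu_{n+1}\ge c-ck-k_{n+1}\big(1+(1-c)\alpha_*\big)=(k-k_{n+1})\big(1+(1-c)\alpha_*\big)\ge k-k_{n+1}.$$
Substituting in (17) and using $1\le t_{n+1}\le2$, we find
$$E_{n+1}+D_n+\sigma\beta_n\Gamma_{n+1}\le E_n+2(e_n+M\beta_n)r_n^2+2\eta\beta_n.\tag{18}$$

By (16), $E_n=\|p_n-x^*\|^2+k_n\big(c+(1-c)\alpha_n-k_n\big)d_n^2$. Since $\alpha_n\le k_n\le k<c$, there is a constant $C_1$, depending only on $c$, such that
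$$\Gamma_n+\|w_n-x^*\|^2\le C_1E_n,\qquad E_n\le C_1(\Gamma_n+d_n^2).\tag{19}$$
Put $X_n=1+E_n$. By (14) and (19), $r_n^2\le CX_n$ for large $n$. Hence (18) implies
$$X_{n+1}+D_n\le(1+o(1))X_n.\tag{20}$$

The quantity $D_n$ need not control $r_n^2$ at a single index, so we consider several consecutive indices. Put $\sigma_1=\sigma/(4C_1)$ and fix a positive integer $N$, to be chosen below. For each large $n$ there are two possibilities.

*First possibility: $D_j>N^{-4}X_n$ for some $j\in[n,n+N]$.* Then (20) gives $X_{j+1}\le(1-N^{-4}/2)X_n$, and so $E_{j+1}\le(1-N^{-4}/2)E_n$. As $\beta_n\to0$, for large $n$ this yields
$$\big(1+\sigma_1(\beta_n+\dots+\beta_j)\big)E_{j+1}\le E_n.\tag{21}$$

*Second possibility: $D_j\le N^{-4}X_n$ for all $j\in[n,n+N]$.* Let $j\in[n+1,n+N]$. If $k_j\le k/2$, the bound on $D_{j-1}$ gives $d_j\le CN^{-2}\sqrt{X_n}$. If $k_j>k/2$, the bound on $D_j$ gives $\|\Delta_{j+1}-\Delta_j\|\le CN^{-2}\sqrt{X_n}$.

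If $k_j\le k/2$ for some such $j$, take the least one. The triangle inequality then gives $d_{n+1}\le C\sqrt{X_n}/N$. Otherwise $\|\Delta_j-\Delta_{n+1}\|\le C\sqrt{X_n}/N$ for all $j\in[n+1,n+N]$. Summing over $j$ and using (19) and (20), we get
$$Nd_{n+1}\le\|x_{n+N}-x_n\|+C\sqrt{X_n}\le C\sqrt{X_n}.$$
So $d_{n+1}\le C\sqrt{X_n}/N$ in both situations. Also, since $\alpha_n^2\le k_n$,
$$r_n\le(1-\alpha_n)d_{n+1}+\alpha_n\|\Delta_{n+1}-\Delta_n\|\le d_{n+1}+\sqrt{D_n/c}\le C\sqrt{X_n}/N.$$
Now (18) and (19) give
$$(1+4\sigma_1\beta_n)E_{n+1}\le E_n+CN^{-2}\big(e_n+(M+1)\beta_n\big)(1+E_n)+2\eta\beta_n.$$
Choose $N$ so that $CN^{-2}(M+1)\le\min\{\sigma_1,\eta\}$. Dividing by $1+\sigma_1\beta_n$, we obtain, for large $n$,
$$(1+\sigma_1\beta_n)E_{n+1}\le(1+Ce_n)E_n+3\eta\beta_n+Ce_n.\tag{22}$$

Starting from a large index, apply (21) or (22) repeatedly. This produces indices $n_1<n_2<\cdots$ with gaps at most $N+1$. Lemma 2.3 applies to $\{E_{n_j}\}$, with steps $\sum_{n_j\le n<n_{j+1}}\beta_n$ and summable errors $Ce_{n_j}$. It gives $\limsup_jE_{n_j}\le3\eta/\sigma_1$. By (20), the same bound holds for the whole sequence. Then (19) gives $\limsup\Gamma_n\le C\eta$.

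**Step 4: case (b).** Put $t=1/(1-\alpha)$. For large $n$ we have $c-e_n-M\beta_n\ge c/2$. By (12), $r_n^2\ge d_{n+1}^2/2-\varepsilon_n^2$ and $\alpha_n(1+\alpha_n)d_n^2\le2\varepsilon_nd_n$. Thus (17) gives
$$\Phi_{n+1}+\tfrac c4d_{n+1}^2+\sigma\beta_n\Gamma_{n+1}\le\Phi_n+2t\varepsilon_nd_n+\varepsilon_n^2+t\eta\beta_n.$$
Let $C_2=8t^4/c$, so that $2t^2\varepsilon_nd_n\le\frac c8d_n^2+C_2\varepsilon_n^2$. In this step put
$$E_n=\Phi_n+\tfrac c8d_n^2+C_2\varepsilon_n^2.$$
Since $k_nt_nd_n^2\le t^2\varepsilon_nd_n$, identity (16) shows that
$$\|p_n-x^*\|^2\le E_n\le C(\Gamma_n+d_n^2+\varepsilon_n^2).$$
We also have
$$E_{n+1}+\tfrac c8d_{n+1}^2+\sigma\beta_n\Gamma_{n+1}\le E_n+\varepsilon_n^2+C_2\varepsilon_{n+1}^2+t\eta\beta_n.$$
Once $\sigma\beta_n\le c/8$, it follows that
$$(1+\sigma\beta_n/C)E_{n+1}\le E_n+\varepsilon_n^2+(C_2+1)\varepsilon_{n+1}^2+t\eta\beta_n.$$
Lemma 2.3 gives $\limsup E_n\le C\eta$. Finally, $\|x_n-p_n\|\le t\varepsilon_n\to0$, so $\limsup\Gamma_n\le C\eta$.

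**Step 5: case (c).** The weights of Lemma 2.4 may now be infinite, so we use a different energy. Put
$$\psi_n=\big(\|w_n-x^*\|^2-\Gamma_n\big)^+,\qquad E_n=\Gamma_n+\frac{8\psi_n^2}{\eta\beta_n}.$$
By (12) and $\|w_n-x_n\|\le\varepsilon_n$,
$$\psi_n\le\theta_n^++2\varepsilon_nd_n,\qquad\psi_n\le2\varepsilon_n\sqrt{\Gamma_n}+\varepsilon_n^2.\tag{23}$$
The hypothesis on $\{\beta_n\}$ gives $\beta_{n+1}/\beta_n\to1$ and $|\beta_{n+1}^{-1}-\beta_n^{-1}|=O(\beta_n^{-1/2})$. We claim that, for large $n$,
$$E_{n+1}\le\max\{3\eta/\sigma,\ E_n-\eta\beta_n/4\}.\tag{24}$$

If $\Gamma_{n+1}<2\eta/\sigma$, this follows from the second bound in (23) and $\varepsilon_{n+1}^2=o(\beta_{n+1})$.

Suppose that $\Gamma_{n+1}\ge2\eta/\sigma$. The asymptotic estimates below refer to such indices, with $\eta$ fixed. Put
$$S_n=\tfrac c2r_n^2+\tfrac\sigma2\beta_n\Gamma_{n+1}\ge\eta\beta_n.$$
By (14), $\theta_{n+1}\le\psi_n-S_n$. Also $d_{n+1}^2\le2r_n^2+2\varepsilon_n^2=O(S_n)$ and $\varepsilon_{n+1}^2=o(S_n)$. Hence $2\varepsilon_{n+1}d_{n+1}\le S_n/4$ for large $n$.

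If $\psi_n\le S_n/2$, then $\theta_{n+1}\le-S_n/2$. By (23),
$$\psi_{n+1}^2/\beta_{n+1}\le4\varepsilon_{n+1}^2d_{n+1}^2/\beta_{n+1}=o(S_n).$$
Thus $E_{n+1}\le E_n-S_n/4$.

If $\psi_n>S_n/2$, then $\theta_{n+1}^+\le\psi_n-S_n/2$. So $\psi_{n+1}\le\psi_n-S_n/4$, and therefore $\psi_{n+1}^2\le\psi_n^2-\psi_nS_n/4$. The second bound in (23) gives $\beta_n^{-1/2}\psi_{n+1}=o(\Gamma_{n+1})=o(S_n/\beta_n)$. Consequently,
$$\frac{\psi_{n+1}^2}{\beta_{n+1}}\le\frac{\psi_n^2}{\beta_n}-\frac{\psi_nS_n}{4\beta_n}+o\Big(\frac{S_n}{\beta_n}\Big)\psi_n\le\frac{\psi_n^2}{\beta_n}-\frac{\eta\psi_n}{8}.$$
Hence $E_{n+1}-E_n\le\theta_{n+1}-\psi_n\le-S_n$. This proves (24).

Since $E_n\ge\Gamma_n\ge0$ and $\sum\beta_n=\infty$, inequality (24) gives $\limsup\Gamma_n\le3\eta/\sigma$.

**Step 6: case (d).** We have
$$\|w_n-x^*\|^2\le(\sqrt{\Gamma_n}+\varepsilon_n)^2\le(1+\varepsilon_n)\Gamma_n+\varepsilon_n+\varepsilon_n^2.$$
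By (14) and Lemma 2.3, $\limsup\Gamma_n\le\eta/\sigma$.

In every case, letting $\eta\to0$ gives $x_n\to x^*$. $\square$

**Remark 3.2.** Theorem 3.1 of [8] assumes $\varepsilon_n=o(\beta_n)$ and is contained in case (d). In case (a) the proof never uses $\varepsilon_n$, so every sequence $\{\alpha_n\}\subset[0,\alpha_*]$ is allowed. The number $\alpha_*$ does not depend on $\|T_i\|$, $L_i$, $l$ or $\delta$. For example, $\rho=1$ and $\gamma=1/2$ give $\alpha_*=1/5$.

Steps 2–6 use the construction of $y_n$ only through (P1) and (P2). They apply to any nonempty closed convex $\Omega$ and any construction with these two properties and $c=1/\kappa\in(0,1]$.

We turn to necessity. Plane rotations are a familiar test for inertial methods; see, for example, [16]. We couple a rotation with a convex term that converts an oscillation of size $\varepsilon_n$ into a drift of size $\varepsilon_n^2$ along $\Omega$.

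**Theorem 3.3.** *Let $\rho\in(0,2)$ and $\gamma\in(0,1)$, and define $\alpha_*$ by (10). Let $\{\beta_n\}$ satisfy (i), and suppose that*
$$\lim_{n\to\infty}\varepsilon_{n+1}/\varepsilon_n=1,\qquad\liminf_{n\to\infty}\varepsilon_n/\beta_n>0.\tag{25}$$
*Consider (7)–(9) with $m=1$, $T_1=F=I$, $\rho_{n,1}=\rho$, $\gamma_1=\gamma$ and $s_{n,1}=\lambda_{1,1}=1$.*

1. *If $\alpha>\alpha_*$ and $\{\varepsilon_n^2\}$ is not negligible, there are an instance of (3) in $\mathcal H=\mathcal K=\mathbb R^3$ and a run of the algorithm that does not converge to its solution. If $\alpha<1$, this run has $\alpha_n=\bar\alpha_n$ for all large $n$.*
2. *If $\alpha>1$, take $\mathcal H=\mathcal K=\mathbb R$, $A_1=B_1=G_1=0$ and $\alpha_n=\bar\alpha_n$. Then $\{x_n\}$ converges to the solution $0$ only if $x_0=x_1=0$.*

*Proof.* We keep the notation $\Delta_n,d_n,r_n$.

**Part 1.** Decreasing $\alpha$ only restricts the choice in (8), so we may assume $\alpha_*<\alpha<1$.

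*The instance.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, with coordinates $(\zeta,\xi)$, and write $x_n=(\zeta_n,\xi_n)$. Let
$$f(\zeta,\xi)=\frac{|\zeta|^2}{2(1+\xi)}\quad\text{for }\xi>-1,$$
with $f(0,-1)=0$ and $f=+\infty$ elsewhere. This is a translate of the perspective of $|\zeta|^2/2$, so it is proper, convex and lower semicontinuous.

For small $h,\mu>0$, put $h_1=h/(2-\rho)$ and $h_2=h(1+\gamma^2)/(1-\gamma^2)$, and define
$$A_1(\zeta,\xi)=(\mathrm i\gamma\zeta,0),\qquad B_1(\zeta,\xi)=(\mathrm i(h_2-\gamma)\zeta,0),\qquad G_1(\zeta,\xi)=(\mathrm ih_1\zeta,0)+\mu\,\partial f(\zeta,\xi).$$
These operators are maximal monotone and $0\in\Omega$, so $x^*=0$. Since $A_1$ is $\gamma$-Lipschitz, $\lambda_{n,1}=1$ for all $n$. Also $z_{n,1}=w_n-\rho(w_n-J_1^{G_1}w_n)$.

For $\xi\ge0$, the point $(\zeta',\xi')=J_1^{G_1}(\zeta,\xi)$ satisfies
$$\zeta'=\frac{\zeta}{1+\mathrm ih_1+\nu},\qquad\xi'=\xi+\frac{\mu|\zeta'|^2}{2(1+\xi')^2},\qquad\nu=\frac{\mu}{1+\xi'}\in(0,\mu].$$
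Indeed, these equations have a solution $\xi'\ge\xi$ by the intermediate value theorem, and such a solution satisfies the resolvent inclusion. Thus, whenever $\xi(w_n)\ge0$,
$$\zeta_{n+1}=(1-\beta_n)\chi(\nu_n)\zeta(w_n),\qquad\xi_{n+1}=(1-\beta_n)\big(\xi(w_n)+\omega_n\big).\tag{26}$$
Here $\nu_n\in(0,\mu]$ and, with $(\zeta_n',\xi_n')=J_1^{G_1}w_n$,
$$\omega_n=\frac{\rho\mu|\zeta_n'|^2}{2(1+\xi_n')^2},\qquad
\chi(\nu)=\frac{1+(1-\rho)(\mathrm ih_1+\nu)}{1+\mathrm ih_1+\nu}\cdot\frac{1-\gamma h_2-\mathrm i\gamma}{1+\mathrm i(h_2-\gamma)}.$$

*An unstable root.* We have
$$|\chi(0)|^2=\Big(1-\frac{\rho(2-\rho)h_1^2}{1+h_1^2}\Big)\Big(1-\frac{(1-\gamma^2)h_2^2}{1+(h_2-\gamma)^2}\Big)=1-\kappa h^2+O(h^3),$$
and $\chi(0)=1-\mathrm i\kappa h+O(h^2)$. The equation $q^2=\chi(0)((1+\alpha)q-\alpha)$ has the simple root $1$ at $h=0$. It therefore has a root $q_*=1-\mathrm i\kappa h/(1-\alpha)+O(h^2)$. By (5),
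$$|q_*|^4=|\chi(0)|^2\big((1+\alpha)|q_*|^2-\alpha+\alpha(1+\alpha)|q_*-1|^2\big).$$
Since $|q_*|^2-1=O(h^2)$, this gives
$$(1-\alpha)(|q_*|^2-1)=\kappa h^2\Big(\frac{\kappa\alpha(1+\alpha)}{(1-\alpha)^2}-1\Big)+O(h^3).$$
The bracket is positive because $\alpha>\alpha_*$. Hence $|q_*|>1$ for small $h$.

*Choice of parameters.* Choose $R\in(0,1/2)$ with $L:=\alpha(1+R)/(1-R)^2<1$, and let $U=\{q\in\mathbb C:|q-1|\le R\}$. If $|\chi'-1|\le(1-L)R$ and $0\le a\le\alpha$, then the map
$$q\mapsto\chi'\big(1+a(1-1/q)\big)\tag{27}$$
is $L$-Lipschitz on $U$ and sends $1$ to $\chi'$. It therefore maps $U$ into itself.

Fix $h$ so small that $|\chi(0)-1|<(1-L)R$, $q_*\in U$ and $g:=(|q_*|-1)/3>0$. Then fix $\mu$ small and $N\ge2$ large so that, for all $n\ge N-1$ and $\nu\in[0,\mu]$, the number $\chi'=(1-\beta_n)\chi(\nu)$ satisfies
$$|\chi'-1|\le(1-L)R,\qquad2|\chi'-\chi(0)|\le(1-L)g.$$
Since $1+\alpha>2\sqrt\alpha$, we may also require $(1-\beta_n)(1+\alpha-\sqrt\alpha)\ge\sqrt\alpha$ for these $n$.

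Start from $x_0=x_1=(1,0)$. Take $\alpha_n=0$ for $n<N$ and $\alpha_n=\bar\alpha_n$ for $n\ge N$.

By (26), $\xi_n\ge0$ for $n\le N$, and $\xi_N\ge\sqrt\alpha\,\xi_{N-1}$. If $n\ge N$ and $\xi_n\ge\sqrt\alpha\,\xi_{n-1}\ge0$, then $\xi(w_n)\ge(1+\alpha-\sqrt\alpha)\xi_n\ge0$, and so $\xi_{n+1}\ge\sqrt\alpha\,\xi_n$. By induction, (26) holds for all $n$.

The ratios $q_n=\zeta_n/\zeta_{n-1}$ satisfy $q_N\in U$ and evolve by (27) with $a=\alpha_n$. Hence no $\zeta_n$ vanishes, and $q_n\in U$ for $n\ge N$. When $\alpha_n=\alpha$,
$$|q_{n+1}-q_*|\le L|q_n-q_*|+(1-L)g.$$
Choose $K$ with $L^K\le g$. Then, for $n\ge N+K$,
$$\alpha_{n-K}=\dots=\alpha_{n-1}=\alpha\quad\Longrightarrow\quad|q_n|\ge1+g.\tag{28}$$

*The oscillation persists.* Suppose that $x_n\to0$. Then $w_n$, $y_n$ and $J_1^{G_1}w_n$ also tend to zero. By (26), $\omega_n$ lies between two positive multiples of $|\zeta_{n+1}|^2$. From (12), (25) and (26),
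$$d_n\le\varepsilon_{n-1}+r_{n-1}\le(1+o(1))\varepsilon_n+O(|\zeta_n|).$$
Put $b_n=|\zeta_n|/\varepsilon_n$. Since $\alpha<1$, there is $b>0$ such that, for large $n$, $b_n\le b$ implies $\alpha d_n\le\varepsilon_n$, that is, $\alpha_n=\alpha$.

For large $n$ we always have $b_n\ge b_{n-1}/3$. By (28), we have $b_n\ge b_{n-1}$ if the preceding $K$ terms are at most $b$. So, during any late stretch of indices with $b_n\le b$, the sequence can decrease at most $K$ times, each time by a factor of at most $3$. It follows that $\inf b_n>0$. Consequently $\omega_n\ge c_0\varepsilon_n^2$ for some $c_0>0$ and all large $n$.

*The drift.* Let $p_n=x_n+k_n\Delta_n$, with $k_n$ from Lemma 2.4. Then $p_n\to0$. By (6) and (26),
$$\xi(p_{n+1})-\xi(p_n)=t_{n+1}\big(\omega_n-\beta_n\xi(y_n)\big)\ge c_0\varepsilon_n^2-o(\beta_n).$$
Summing over intervals on which $\sum\beta_n\le1$ shows that $\{\varepsilon_n^2\}$ is negligible. This contradicts the hypothesis.

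**Part 2.** Here $x_{n+1}=(1-\beta_n)w_n$. Suppose that $x_n\to0$. Then $w_n\to0$, and
$$\Delta_{n+1}=\alpha_n\Delta_n-\beta_nw_n=\alpha_n\Delta_n+o(\varepsilon_n).$$
If $\alpha d_n\ge\varepsilon_n$ at a sufficiently large $n$, then $\alpha_nd_n=\varepsilon_n$. Thus $\Delta_{n+1}$ has the sign of $\Delta_n$, and $\alpha d_{n+1}\ge\varepsilon_{n+1}$ by (25). By induction, $\{x_n\}$ is eventually monotone with $d_n\ge\varepsilon_n/\alpha$. This is impossible, because $\sum\varepsilon_n=\infty$. Hence $\alpha_n=\alpha$ for all large $n$.

Put $P_n=\alpha x_{n-1}-x_n$ and $\beta_n'=\beta_n/((1-\beta_n)(\alpha-1))$. Using $(\alpha-1)x_n=P_n+\alpha\Delta_n$, we can write the recursion as
$$P_n=(1-\beta'_n)P_{n+1}-\alpha\beta'_n\Delta_{n+1},\qquad\Delta_n=\frac{\beta'_n}{\alpha}P_{n+1}+\Big(\frac1\alpha+\beta'_n\Big)\Delta_{n+1}.$$
Therefore $|P_n|+d_n\le|P_{n+1}|+d_{n+1}$ for large $n$. This quantity tends to zero, so $x_n=0$ for all large $n$. If $x_{n+1}=x_n=0$, then $0=w_n=-\alpha_nx_{n-1}$, and $\alpha_n>0$ gives $x_{n-1}=0$. Backward induction yields $x_0=x_1=0$. $\square$

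**Corollary 3.4.** *Fix $\rho\in(0,2)$, $\gamma\in(0,1)$ and $\alpha>0$. Let $\rho_{n,i}=\rho$, $\gamma_i=\gamma$, $\beta_n=(n+1)^{-b}$ with $0<b\le1$, and $\varepsilon_n=n^{-a}$ with $a\in\mathbb R$. Every run of (7)–(9) satisfying (ii) and (iii), on every instance of (3), converges strongly to the solution if and only if*
$$\alpha\le\alpha_*,\qquad\text{or}\qquad\alpha\le1\ \text{ and }\ a>b/2,\qquad\text{or}\qquad a>b.$$

*Proof.* The three alternatives imply (a), (c) and (d), respectively. If none holds, then $a\le b$, so (25) is satisfied. If $\alpha>1$, apply part 2 of Theorem 3.3. Otherwise $\alpha_*<\alpha\le1$ and $a\le b/2$. Then $\varepsilon_n^2\ge\beta_n$, so $\{\varepsilon_n^2\}$ is not negligible and part 1 applies. $\square$

**Remark 3.5.** Only the last alternative of Corollary 3.4 is covered by [8]. For general sequences satisfying (25) and for $\alpha\ne1$, Theorems 3.1 and 3.3 show that convergence is guaranteed exactly when (a) or (b) holds. For $\alpha=1$ and general sequences, a gap remains between (c) and the necessary condition in Theorem 3.3.

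**Remark 3.6.** The larger range can improve the order of convergence. Take $\mathcal H=\mathbb R$, zero lower-level operators, $Fx=\delta x$ with $0<\delta<1$, and $\beta_n=1/(n+1)$. The product $\pi_n=\prod_{j<n}(1-\delta\beta_j)$ has exact order $n^{-\delta}$.

With $\varepsilon_n=n^{-2}$, which satisfies (4), we have $x_n/\pi_n\ge x_1-\sum_j\varepsilon_j/\pi_j$, and the series converges. For large $x_1$, the error is therefore at least of order $n^{-\delta}$, whatever admissible $\alpha_n$ are used.

Now take $\varepsilon_n=n^{-2/3}$, $\alpha<1$ and $\alpha_n=\bar\alpha_n$, so that (b) holds. Then $d_{n+1}\le\alpha d_n+O(1/n)$. Hence $d_n=O(1/n)$, and $\alpha_n=\alpha$ for large $n$. Put $t=1/(1-\alpha)$ and $p_n=x_n+k_n\Delta_n$. For large $n$, (6) gives $p_{n+1}=p_n-t\delta\beta_nw_n$. Also $|w_n-p_n|\le td_n$ and $d_{n+1}\le\alpha d_n+\delta\beta_n|w_n|$. For each $\vartheta\in(0,1)$, the quantity $V_n=|p_n|+\vartheta d_n$ therefore eventually satisfies $V_{n+1}\le(1-(t-\vartheta)\delta\beta_n)V_n$. Thus $x_n=O(n^{-s})$ for every $s<\delta/(1-\alpha)$.

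## 4. Application

In the special cases below, (P1) holds with a smaller $\kappa$, which enlarges the interval $[0,\alpha_*]$. Throughout this section,
$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=y_n-\beta_nFy_n,$$
where $F$ is Lipschitz continuous and strongly monotone and $\alpha_n$ satisfies (8). In condition (v), $\alpha_*$ is computed by the second formula in (10) from the stated value of $\kappa$.

### 4.1. Bilevel programming problem

Let $f_i:\mathcal H\to(-\infty,\infty]$ and $g_i:\mathcal K\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Let $\varphi:\mathcal H\to\mathbb R$ be strongly convex with Lipschitz continuous gradient.

**Theorem 4.1.** *Suppose that $\Omega=\bigcap_i\big(\operatorname{argmin}f_i\cap T_i^{-1}(\operatorname{argmin}g_i)\big)\ne\emptyset$. Let $F=\nabla\varphi$, $\lambda_i>0$ and*
$$y_n=\sum_ia_i\operatorname{prox}_{\lambda_if_i}(w_n-\tau_{n,i}T_i^*R_{n,i}),\qquad R_{n,i}=(I-\operatorname{prox}_{s_{n,i}g_i})T_iw_n,$$
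*with $\tau_{n,i}$ as in (9). If (i)–(v) hold with $\kappa=2/(2-\rho)$, then $\{x_n\}$ converges strongly to the minimizer of $\varphi$ over $\Omega$.*

*Proof.* Take $A_i=0$, $B_i=\partial f_i$ and $G_i=\partial g_i$. Then $v_{n,i}=u_{n,i}$, so Step 1 is valid with $\gamma_{n,i}$ replaced by $0$. Apply Remark 3.2. $\square$

### 4.2. Multiple-set split feasibility problem

**Theorem 4.2.** *Let $C_i\subset\mathcal H$ and $Q_i\subset\mathcal K$ be closed and convex, with $\Omega=\bigcap_i(C_i\cap T_i^{-1}Q_i)\ne\emptyset$. Let*
$$y_n=\sum_ia_iP_{C_i}(w_n-\tau_{n,i}T_i^*R_{n,i}),\qquad R_{n,i}=(I-P_{Q_i})T_iw_n,$$
*where $P$ denotes the metric projection and $\tau_{n,i}$ is as in (9). If (i), (ii), (iv) and (v) hold with $\kappa=2/(2-\rho)$, then $\{x_n\}$ converges strongly to the point of $VI(\Omega,F)$.*

*Proof.* Argue as for Theorem 4.1, with the normal cone operators of $C_i$ and $Q_i$ as $B_i$ and $G_i$. $\square$

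For $\rho=1$, every choice of coefficients in $[0,\sqrt5-2]$ is thus allowed without a cut-off.

### 4.3. Bilevel variational inequality problem

**Theorem 4.3.** *Let $C_i\subset\mathcal H$ be closed and convex, let $A_i:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous, and suppose that $\Omega=\bigcap_iVI(C_i,A_i)\ne\emptyset$. Let*
$$u_{n,i}=P_{C_i}(w_n-\lambda_{n,i}A_iw_n),\qquad y_n=\sum_ia_i\big(u_{n,i}+\lambda_{n,i}(A_iw_n-A_iu_{n,i})\big),$$
*where $\lambda_{n,i}$ is given by (9) with $z_{n,i}=w_n$. If (i), (ii) and (v) hold with $\kappa=(1+\gamma^2)/(1-\gamma^2)$, then $\{x_n\}$ converges strongly to the point of $VI(\Omega,F)$.*

*Proof.* Take $T_i=I$ and $G_i=0$, and let $B_i$ be the normal cone operator of $C_i$. Since $z_{n,i}=w_n$, the term $\rho/(2-\rho)$ can be omitted in Step 1. Apply Remark 3.2. $\square$

### 4.4. Variational inequality over a fixed point set

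**Theorem 4.4.** *Let $S:\mathcal H\to\mathcal H$ be firmly nonexpansive with $\operatorname{Fix}S\ne\emptyset$, and let $y_n=Sw_n$. If (i) and (v) hold with $\kappa=1$, then $\{x_n\}$ converges strongly to the point of $VI(\operatorname{Fix}S,F)$. In particular, under (i) this holds for every sequence $\{\alpha_n\}\subset[0,1/3]$.*

*Proof.* Firm nonexpansiveness gives (P1) with $c=1$ and $e_n=0$. The operator $I-S$ is maximal monotone, so Lemma 2.1 gives (P2). Apply Remark 3.2. $\square$
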